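# Delay Optimal Secrecy in Two-Relay Networks with Rate-Limited Wires

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends $k$ packets to a destination through two untrusted relays. The first hop is a block erasure channel with an arbitrary state sequence, and we require perfect secrecy and zero error on every sequence. Basciftci and Koksal showed that, with full-rate wires from the relays to the destination, one-block delayed feedback costs at most one non-erased block relative to a genie that knows the states in advance. We ask how much wire capacity this phenomenon needs. For wire rates $r_1\le r_2\le 1$ and sufficiently long packets, the optimal worst-case excess delay is bounded if $r_1>\max_{p\le r_2}p(1-p)$. It is linear in $k$, with an explicit slope, if the inequality is strictly reversed. When $r_2=1$ the threshold is $r_1=1/4$. In that case the excess is asymptotic to $(3\pi^2k)^{1/3}$ at the threshold, and its supremum over $k$ diverges as $\pi/\sqrt{4r_1-1}$ when $r_1\downarrow 1/4$. The lower bounds hold for all codes and all packet lengths.

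## I. Introduction

Secrecy over erasure channels rests on the packets that a curious node misses, and a source with delayed feedback cannot tell in advance which packets those will be. Basciftci and Koksal [1] found a network in which this hardly matters. A source broadcasts to two relays, neither of which may learn the message, and the relays are wired to the destination. On every state sequence, a source with one-block delayed channel state information (CSI) finishes at most one non-erased block after a source that knows the whole sequence.

The wires in [1] carry everything that the relays hear. We limit the wire of relay $j$ to $r_j$ packets per block, with $r_1\le r_2$, and ask when delayed CSI remains nearly free.

The difficulty is as follows. The relay with the thin wire should use idle periods to forward keys ahead of time. This helps only if the encrypted data later lands on the other relay. Suppose that a fraction $p$ of the blocks reach only relay 2 and the rest reach only relay 1. To keep up with the genie, the source must send data at rate $p$. It cannot aim, so data lands on relay 1 at rate $p(1-p)$. It cannot retransmit either, because a repeated bit may waste an erasure that is needed for secrecy. We show that this rate is the threshold, for arbitrary codes and arbitrary state sequences. Our contributions are the following.

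- We find the optimal delay with genie-aided CSI and with zero-block delayed CSI. They coincide for all wire rates.
- With one-block delayed CSI, we show that the optimal worst-case excess delay is bounded above the curve $r_1=\max_{p\le r_2}p(1-p)$, is linear in the message size $k$ below it, and is $O(\sqrt k)$ on it. We find the slope.
- For $r_2=1$ we find the critical behavior with sharp constants. The excess is asymptotic to $(3\pi^2k)^{1/3}$ at $r_1=1/4$, and its supremum over $k$ is asymptotic to $\pi/\sqrt{4r_1-1}$ as $r_1\downarrow1/4$.

The upper bounds on the excess are proved for packets of at least $(k+1)/r_1$ bits. The lower bounds need no such condition.

*Related Work:* Information theoretic secrecy over noisy channels goes back to Wyner [2]. The closest work is [1], from which we take the first hop, the three CSI set-ups, and encryption with one key from each relay. Czap et al. [3] find secret-message capacities of broadcast erasure channels with state feedback. They reuse keys that have not been exposed, as we do, and they show that sending a given message is harder than generating a key. Lines and general erasure networks are treated in [4], [5]. Rate-limited links appear in the diamond-wiretap channel [6], where the eavesdropper is external, and stored keys are used to meet delay constraints in [7]. The works [3]–[7] study rates under a statistical channel model, whereas we study delay on individual sequences.

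We reduce the coding problem to a constrained version of binary prediction under absolute loss; see [8], [9] for the unconstrained problem. Two ideas in its analysis come from probability. The log-cosine potential is the one that confines Brownian motion to a strip at least cost [10]. Balancing the width of a strip against an accumulated cost produces the $n^{1/3}$ law for the consistent minimal displacement of branching random walks [11], [12]. Our game is adversarial, and we prove the estimates it needs directly.

## II. System Model and Problem Formulation

The message $W$ is uniform on $\{0,1\}^{kN}$, where $N$ is the packet length and $k$ is a positive integer. In block $t$ the source, which has unlimited private randomness, sends $X(t)\in\{0,1\}^N$. The state is $s(t)=[s_1(t),s_2(t)]\in\{0,1\}^2$. Relay $j$ observes $Z_j(t)=X(t)$ if $s_j(t)=1$, and an erasure otherwise.

A block is *on-off* if only relay 1 hears it and *off-on* if only relay 2 hears it. *On-on* and *off-off* blocks are defined likewise. An *on block* is one that is not off-off. Let $E_j(t)$ be the number of blocks up to $t$ that are heard by relay $j$ alone.

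At the end of block $t$, all nodes learn $s(t)$. Relay $j$ then sends the destination $M_j(t)\in\{0,1\}^{r_jN}$, a function of $Z_j^t$ and $s^t$. Neither relay observes the other's wire. Randomness at the relays cannot help zero-error decoding, so we omit it. The rates are rational with $0<r_1\le r_2\le1$, and we only consider $N$ for which $r_1N$ and $r_2N$ are integers. The case $r_1=r_2=1$ is the network of [1].

When choosing $X(t)$, the source knows the whole state sequence in the *genie-aided* set-up. It knows $s^t$ in the *zero-block delayed* set-up and $s^{t-1}$ in the *one-block delayed* set-up. All information quantities are evaluated for a fixed state sequence.

**Definition 1.** A strategy is *secure* if $I(W;Z_j^t)=0$ for $j=1,2$, every $t$, and every state sequence. Its *delay* on a sequence is the least $d$ with $H(W|M_1^d,M_2^d)=0$. The least delay of a secure genie-aided strategy on that sequence is denoted by $D^*$.

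**Definition 2.** A strategy has *excess delay at most* $e$ if, on every state sequence with $D^*<\infty$, it decodes by the end of the $e$-th on block after $D^*$, whenever that block exists. Let $\rho_N(k)$ be the least excess delay of a secure one-block delayed strategy, and let $\rho(k)=\min_N\rho_N(k)$.

In this notation, [1, Theorem 2] says that $\rho_N(k)\le1$ when $r_1=r_2=1$.

## III. The Optimal Delay of the Genie-Aided and Zero-Block Delayed Set-ups

In this section we compute the benchmark $D^*$. Define
$$F_j(t)=\min_{0\le u\le t}\{E_j(u)+r_j(t-u)\}.$$
This solves $F_j(t)=\min\{E_j(t),F_j(t-1)+r_j\}$ with $F_j(0)=0$. It is therefore the output of a work-conserving queue with arrivals $E_j$ and service rate $r_j$.

**Theorem 1.** *In both the genie-aided and the zero-block delayed set-up, the optimal delay is*
$$D^*=\min\{d:\ F_1(d)\ge k\text{ and }F_2(d)\ge k\}.$$

Thus limiting the wires creates no gap between these two set-ups.

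*Proof.* For achievability, use [1, Algorithm 1]. The first $k$ off-on blocks carry independent uniform keys. The first $k$ on-off blocks carry the message packets, each added to the key with the same index. All other blocks carry zeros. Each relay's observation is independent of $W$. Relay $j$ forwards its $k$ packets in order, and it has finished as soon as $F_j(d)\ge k$.

For the converse, suppose that $W$ is decoded at time $d$, and let $u\le d$. The destination's observation is a function of $Z_2^d$, the $E_1(u)$ packets heard by relay 1 alone up to block $u$, and $M_1(u+1),\dots,M_1(d)$. Since $I(W;Z_2^d)=0$, we get $kN\le E_1(u)N+r_1N(d-u)$. The same argument applies with the relays exchanged. ∎

## IV. On the Excess Delay of the One-Block Delayed Set-up

In this section we locate the threshold. Let
$$\theta=\max_{0\le p\le r_2}p(1-p)=\begin{cases}r_2(1-r_2),&r_2\le1/2,\\ 1/4,&r_2\ge1/2.\end{cases}$$

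**Theorem 2.**

*(i) If $r_1>\theta$, then for every $k$,*
$$\rho(k)\le\frac{3}{r_1}\max\Big\{1,\frac1{2(r_1-\theta)}\Big\}+2 .$$

*(ii) If $r_1\le\theta$, then $\rho(k)=\gamma k+O(\sqrt k)$, where*
$$\gamma=\frac{1-p^*}{r_1}-\frac1{p^*},\qquad p^*=\min\{\sqrt{r_1},r_2\}.$$
*The slope $\gamma$ is positive if $r_1<\theta$ and zero if $r_1=\theta$.*

*The upper bounds hold for $\rho_N(k)$ whenever $N\ge(k+1)/r_1$. The lower bound holds for every $N$.*

Equal wires always fall under (i), so the loss needs both delayed CSI and unequal wires. For $r_2=1$ and $r_1<1/4$, the slope is $(1-2\sqrt{r_1})/r_1$.

The encoder of [1, Algorithm 2], which sends a full data packet whenever it has keys, does not reach this threshold. Take $r_2=1$, and let relay 1 collect $k$ keys and then idle. Let on-off and off-on blocks alternate afterwards. Every data packet lands on relay 1, so the excess is at least $(1/r_1-2)k$, which is linear for all $r_1<1/2$. Our strategy instead mixes data and fresh keys within each packet, in proportions set by the following game.

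**The pacing game.** A *play* is a binary sequence $y_1,\dots,y_T$ that contains $k$ ones and ends with a one. A *history* is a prefix of a play. Write $Y_t=y_1+\dots+y_t$.

A *rule* assigns to each history $y^{t-1}$ with fewer than $k$ ones a number $a_t\in[0,1]$, subject to
$$a_t\le b_{t-1},\qquad\text{where } b_t=\sum_{u\le t}(y_u-a_u).$$
We call $b_t$ the *backlog*. A one is a new opportunity to send a secret packet, and $a_t$ is the fraction of the next packet that carries data. For $0\le\tau\le T$, put
$$L_\tau=b_\tau+\sum_{t=\tau+1}^Ty_t(1-a_t).$$
The *cost* of the rule is
$$C=\sup_{\text{plays}}\ \max_{0\le\tau\le T}\Big[L_\tau-r_1\max\Big\{T-\tau,\frac{k-Y_\tau}{r_2}\Big\}\Big].\tag{1}$$
A one never decreases the backlog, and the term $\tau=T$ in (1) equals $b_T$. Hence
$$b_t\le C\quad\text{at every history.}\tag{2}$$

The first lemma turns a rule into a code. The second extracts a rule from an arbitrary code.

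**Lemma 1.** *If some rule has cost $C$, then $\rho_N(k)\le\lceil (C+(k+1)/N)/r_1\rceil$. In particular, $\rho_N(k)\le C/r_1+2$ when $N\ge(k+1)/r_1$.*

*Proof.* Round each partial sum $a_1+\dots+a_t$ down to a multiple of $1/N$. The result is again a rule. Each $a_t$ and each $b_t$ changes by less than $1/N$, so the cost grows by at most $(k+1)/N$. It suffices to achieve excess $\lceil C/r_1\rceil$ for a rule of cost $C$ whose values are multiples of $1/N$.

Each relay keeps a queue of key bits, which the source also knows. Let $A(t)N$ be the number of message bits sent in on blocks up to block $t$, and define
$$c(t)=\min\{E_1(t),E_2(t),k\},\qquad b(t)=c(t)-A(t).$$
The increments of $c$ over successive on blocks, until $c$ reaches $k$, form the play $y$.

> **Algorithm 1: Encoding and forwarding with one-block delayed CSI.** In each block:
>
> 1. If $c<k$, let $a$ be the value of the rule at the current history. Otherwise let $a=\min\{1,b\}$.
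> 2. The source sends each of the next $aN$ message bits $w$ as $w'=w\oplus\kappa_1\oplus\kappa_2$. It uses the oldest $aN$ keys $\kappa_j$ of queue $j$, one per message bit. It fills the packet with $(1-a)N$ fresh random bits.
> 3. After an off-off block, no queue changes and the same message bits remain next. After an on block, each relay records one *share* of each $w$, and the queues are updated as in the table below.
> 4. Each relay forwards its unsent shares in order. Relay 1 uses any remaining capacity to forward the oldest unsent keys in its queue. A key that was already forwarded is not sent again when it becomes a share.

| Block | Share of relay 1 | Share of relay 2 | Keys removed | Fresh bits |
|---|---|---|---|---|
| on-off | $w'\oplus\kappa_1$ | $\kappa_2$ | $\kappa_2$ | join queue 1 |
| off-on | $\kappa_1$ | $w'\oplus\kappa_2$ | $\kappa_1$ | join queue 2 |
| on-on | $\kappa_1$ | $w'\oplus\kappa_2$ | both | discarded |

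The two shares add up to $w$, and the destination can identify every forwarded bit from the states. Queue $j$ holds $(E_j-A)N\ge bN$ keys, so step 2 is always possible.

*Secrecy.* We claim that $W$, $Z_1^t$ and the contents of queue 2 are mutually independent, with queue 2 uniform. Suppose this holds before a block.

If relay 1 hears the block, then every data bit is masked by its own key from queue 2, and these keys are removed. The other summands $w\oplus\kappa_1$ are functions of $(W,Z_1^{t-1})$, and the rest of the packet is fresh. The new packet is therefore uniform and independent of $W$, of $Z_1^{t-1}$, and of the remaining keys in queue 2.

If relay 1 does not hear the block, then queue 2 is unchanged or gains fresh bits. The claim follows by induction. The argument for relay 2 is the same.

*Delay.* Let $Q_j(t)N$ be the number of unsent shares at relay $j$ at the end of block $t$. The backlog does not increase after $c$ reaches $k$, so (2) gives $b(t)\le C$ for all $t$. We show that
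$$b(D^*)+Q_j(D^*)\le C,\qquad j=1,2.\tag{3}$$

For relay 2, we have $Q_2(t)=\max_{u\le t}\{A(t)-A(u)-r_2(t-u)\}$. Theorem 1 and $r_1\le r_2$ give $k-c(u)\le r_2(D^*-u)$ for $u\le D^*$. Hence
$$b(D^*)+Q_2(D^*)=\max_{u\le D^*}\{b(u)+k-c(u)-r_2(D^*-u)\}\le C.$$

For relay 1, let $P(t)N$ be the number of keys in queue 1 that have already been forwarded. They are the oldest keys in the queue. The total number of shares and keys at relay 1 grows by $N$ in each on-off block and is otherwise constant. Its wire is work-conserving. Thus $A-Q_1+P=F_1$, and since $F_1(D^*)\ge k$,
$$b(D^*)+Q_1(D^*)\le P(D^*).$$

Let $\sigma\ge0$ be the last time up to $D^*$ with $Q_1(\sigma)=0$. In each block of $(\sigma,D^*]$, the wire carries only shares, at full rate. So $P$ is nonincreasing on $[\sigma,D^*]$. If $P(u)\le b(u)$ for some $u$ in this interval, then (3) follows.

Otherwise $P(u)>b(u)$ throughout the interval. This has two consequences for block $u+1$.

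- Every key of relay 1 that becomes a share has already been forwarded. So $Q_1$ has arrivals only if the block is on-off, and then it has $a$ of them.
- We have $E_1(u)\ge A(u)+P(u)>c(u)$. So an on-off block does not increase $c$.

Therefore $b+Q_1$ changes by at most $y(1-a)-r_1$ in each block of $(\sigma,D^*]$, where $y$ is the increment of $c$.

If $c(\sigma)=k$, this gives (3) at once. If not, let $\tau$ be the number of on blocks up to $\sigma$. Then
$$b(D^*)+Q_1(D^*)\le L_\tau-r_1(D^*-\sigma).$$
Here $D^*-\sigma\ge T-\tau$. Also $E_2(\sigma)=c(\sigma)=Y_\tau$, so Theorem 1 gives $D^*-\sigma\ge(k-Y_\tau)/r_2$. Now (3) follows from (1).

After $D^*$, the quantity $b+Q_j$ never increases. In an on block it becomes at most $b-a+(Q_j+a-r_j)^+$ with $a=\min\{1,b\}$, and this is at most $(b+Q_j-r_j)^+$. So all shares have arrived after $\lceil C/r_1\rceil$ on blocks. ∎

For a play $y$, define
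$$T^*=\Big\lceil\max_{0\le u\le T}\Big\{u+\frac{k-Y_u}{r_2}\Big\}\Big\rceil .$$
Note that $T^*=T$ when $r_2=1$.

**Lemma 2.** *If a secure one-block delayed strategy has excess delay at most $e<\infty$, then there is a rule such that, for every play and every $0\le\tau\le T$,*
$$L_\tau-r_1(T^*-\tau)\le r_1e.\tag{4}$$

*Proof.* We associate a state sequence with each play. It starts with a prefix of $k$ on-off blocks and $\lceil k/r_1\rceil$ off-off blocks. Call the subsequent blocks *rounds*. Round $t\le T$ is off-on if $y_t=1$ and on-off if $y_t=0$. All later rounds are on-off. By Theorem 1, $D^*$ is round $T^*$, so the strategy decodes by round $T^*+e$.

Let $X_t$ be the packet of round $t$. Let $\mathcal H_t$ consist of the $k$ packets heard in the prefix together with $X_1,\dots,X_t$. Because the CSI is delayed, the joint law of $(W,\mathcal H_t)$ depends only on $y^{t-1}$. Define
$$a_t=\frac1N I(W;X_t\mid\mathcal H_{t-1})\in[0,1].$$

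*Step 1: this is a rule.* Secrecy gives $I(W;\mathcal H_0)=0$, so $I(W;\mathcal H_t)=N\sum_{u\le t}a_u$. Evaluate this with $y_t=0$. Relay 1 then hears all of $\mathcal H_t$ except $Y_{t-1}$ packets, so secrecy gives $\sum_{u\le t}a_u\le Y_{t-1}$. This says that $a_t\le b_{t-1}$.

*Step 2: every packet is uniform given the earlier ones.* On any play, $W$ is a function of the $k$ off-on packets and of relay 1's observation $Z_1$ up to the decoding time. By secrecy and the chain rule,
$$kN=I\big(W;(X_u)_{y_u=1}\mid Z_1\big)\le\sum_{u:\,y_u=1}H(X_u\mid\mathcal H_{u-1}).\tag{5}$$
Each of the $k$ terms must therefore equal $N$. Any history $y^{t-1}$ with fewer than $k$ ones extends to a play with $y_t=1$. Hence $H(X_t|\mathcal H_{t-1})=N$ at every such history. It follows that, for any part $S$ of $\mathcal H_{t-1}$,
$$I(W;X_t\mid S)\le N-H(X_t\mid W,\mathcal H_{t-1})=a_tN.\tag{6}$$

*Step 3: a cut.* Up to round $T^*+e$, the destination's observation is a function of $\mathcal H_\tau$, the off-on packets after round $\tau$, and the symbols on wire 1 after round $\tau$. By (6) and the chain rule,
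$$k\le\sum_{t\le\tau}a_t+\sum_{t=\tau+1}^Ty_ta_t+r_1(T^*+e-\tau).\tag{7}$$
Since $k-\sum_{t\le\tau}a_t=b_\tau+\sum_{t>\tau}y_t$, this is (4). ∎

*Proof of Theorem 2.* The function $f(p)=(1-p)/r_1-1/p$ is maximized on $(0,r_2]$ at $p^*$, and it has the sign of $p(1-p)-r_1$. This proves the statement about the sign of $\gamma$.

*Lower bound.* Take the rule of Lemma 2. Draw the $y_t$ independently with $\Pr(y_t=1)=p=p^*$, until the $k$-th one. Since $a_t$ is determined before $y_t$, and $\sum_ta_t\le k$,
$$\mathbb E L_0=k-p\,\mathbb E\sum_{t\le T}a_t\ge k(1-p).$$
Since $p\le r_2$, we have $T^*\le1+k/p+\max_{u\le T}(u-Y_u/p)$. The process $u-Y_u/p$ is a martingale whose second moment at $T$ is $k(1-p)/p^2$. Doob's $L^2$ inequality gives $\mathbb ET^*\le1+k/p+2\sqrt k/p$. Averaging (4) at $\tau=0$ yields
$$e\ge\gamma k-2\sqrt k/p-1 .$$

*Upper bounds.* For $B\ge1$, use the rule $a_t=b_{t-1}/B$. Then $0\le b_t\le B$ and $a_{t+1}-a_t=(y_t-a_t)/B$, where we set $a_{T+1}=b_T/B$. The term $\tau=T$ of (1) is at most $B$.

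For $\tau<T$, let $\ell=T-\tau$, $n=k-Y_\tau$ and $p=n/\ell$. We have $a_t^2\ge2pa_t-p^2$ and
$$a_t(y_t-a_t)\ge\frac B2(a_{t+1}^2-a_t^2)-\frac1{2B}.$$
Adding these, with $\psi(a)=a^2/2-2pa$, gives
$$y_ta_t\ge2py_t-p^2-\frac1{2B}+B\,[\psi(a_{t+1})-\psi(a_t)].$$
Since $|\psi'|\le2$ on $[0,1]$, summing over $t>\tau$ gives $L_\tau\le n(1-p)+\ell/(2B)+3B$. With $q=\min\{p,r_2\}$, the $\tau$-th term of (1) is therefore at most
$$\frac nq\big[q(1-q)-r_1\big]+\frac\ell{2B}+3B.\tag{8}$$

If $r_1>\theta$, the first summand is at most $-\ell(r_1-\theta)$. Taking $B=\max\{1,1/(2(r_1-\theta))\}$ gives $C\le3B$.

If $r_1\le\theta$, the first summand equals $nr_1f(q)\le r_1\gamma k$. Take $B=\sqrt k$. For $\ell\le k/r_1$, (8) is at most $r_1\gamma k+O(\sqrt k)$. For $\ell>k/r_1$, we have directly $L_\tau-r_1\ell\le B$. Lemma 1 completes the proof in both cases. ∎

*Remark.* The linear loss survives if the genie is handicapped by a slightly longer message. Suppose that a strategy decodes $k$ packets within $e$ on blocks of the genie's delay for $K\ge k$ packets. Repeat the proof of Lemma 2 with the prefix and the plays for $K$, and put $\nu_t=1-H(X_t|\mathcal H_{t-1})/N$.

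Then (5) gives $\sum_ty_t\nu_t\le K-k$, and (6) holds with $a_t+\nu_t$ in place of $a_t$. We still have $\sum_ta_t\le k$. Averaging (7) at $\tau=0$ as above gives
$$r_1e\ge(2-p^*)k-(1+r_1/p^*)K-O(\sqrt K).$$
When $r_1<\theta$, this is linear in $k$ for $K\le(1+\delta)k$, provided that $\delta>0$ is small enough.

## V. The Excess Delay at the Threshold

In this section $r_2=1$, and $r_1=r=1/4+\epsilon$ with $\epsilon\ge0$.

**Theorem 3.** *Let $r_2=1$ and $r_1=r$.*

*(i) If $r=1/4$, then $\rho(k)=(1+o(1))\,(3\pi^2k)^{1/3}$ as $k\to\infty$.*

*(ii) As $r\downarrow1/4$, we have $\sup_k\rho(k)=(1+o(1))\,\pi/\sqrt{4r-1}$.*

*The upper bounds hold for $\rho_N(k)$ whenever $N\ge(k+1)/r$. The lower bounds hold for every $N$.*

Let $V$ be the infimum of the costs of all rules. Since $r_2=1$, the left side of (4) is exactly the term in (1). Lemmas 1 and 2 therefore give
$$V/r\le\rho(k)\le V/r+2 ,\tag{9}$$
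and it remains to estimate $V$.

Put $x_t=\frac12-a_t$, $\xi_t=y_t-\frac12$ and $\Delta_t=b_t-b_{t-1}=\xi_t+x_t$. Then
$$y_t(1-a_t)-\tfrac14=\tfrac12\Delta_t+x_t\xi_t .\tag{10}$$
So the $\tau$-th term of (1) is
$$\tfrac12(b_\tau+b_T)+\sum_{t=\tau+1}^T(x_t\xi_t-\epsilon).\tag{11}$$

We call $\sum_t x_t\xi_t$ the *gain* over the rounds in question. The next two lemmas show that confining the backlog to $[0,B]$ concedes a gain of about $\pi^2/(64B^2)$ per round.

**Lemma 3.** *Let $0<\eta<1/2$ and $0<\lambda\le\eta^2$. There is a width*
$$B(\lambda)=\frac{\pi}{8(1-\eta)\sqrt\lambda}+O\Big(\ln\frac1\lambda\Big),$$
*decreasing in $\lambda$, and a feasible choice of $a_t$ as a function of $b_{t-1}$, with the following properties. Started anywhere in $[0,B(\lambda)]$, the backlog stays in this interval. The gain over any $\ell$ consecutive rounds containing $n$ ones is at most $\lambda\min\{\ell,2n\}+O(\ln(1/\lambda))$. The implied constants are absolute.*

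*Proof.* For $|x|\le1/2$, let $v=\sqrt{x^2+\lambda}$ and $g=1/v+10$. Let $x(b)$ solve
$$x'(b)=-8(1-\eta)/g^2,\qquad x(0)=1/2 .$$
It reaches $-1/2$ at
$$B=\frac1{8(1-\eta)}\int_{-1/2}^{1/2}\Big(\frac1{v^2}+\frac{20}v+100\Big)dx,$$
which has the stated form.

Choose $a=1/2-x(b)$. This function rises from 0 to 1 with slope less than 1. Hence $a\le b$ and $1-a\le B-b$, so the choice is feasible and the backlog stays in $[0,B]$.

Define $\phi$ by $\phi'(b)=-x(b)$. Its oscillation on $[0,B]$ is at most
$$\frac{1}{8(1-\eta)}\int_{-1/2}^{1/2}|x|\,g^2\,dx=O\Big(\ln\frac1\lambda\Big).$$

Consider a round that starts at $b$, and evaluate $x$ and $v$ there. Along the solution, $|dg/db|\le8/(vg)^2\le8$. So within distance 1 of $b$ we have $g\ge1/v+2$, and thus $\phi''\le8(1-\eta)v^2/(1+2v)^2$. Also $|\Delta|\le\min\{1,(1+2v)/2\}$. Taylor's theorem gives
$$x\xi+\phi(b+\Delta)-\phi(b)\le-x^2+(1-\eta)v^2=(1-\eta)\lambda-\eta x^2.$$
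Summing proves the bound with $\lambda\ell$.

For the other bound, use $1=2y-2\Delta+2x$ to rewrite the right side as
$$2\lambda y-2\lambda\Delta+(2\lambda x-\eta x^2-\eta\lambda).$$
The bracket is at most $\lambda^2/\eta-\eta\lambda\le0$. The terms $2\lambda\Delta$ sum to at most $2\lambda B=O(1)$ in absolute value. ∎

**Lemma 4.** *Fix $0<\eta<1$. There is a constant $c_\eta$ such that the following holds for all large $B$, with $\lambda=(1-\eta)\pi^2/(64B^2)$.*

*Take a rule and a history with at least $n\ge1$ ones remaining. Suppose that the backlog is at most $B$ at this history and at all its extensions by at most $n$ further ones. Then some extension, ending at its $n$-th further one, has gain at least $2\lambda n-c_\eta$. Also, some such extension has gain at least $\lambda\ell-c_\eta$, where $\ell\ge n$ is the number of its further rounds.*

*Proof.* Let $\omega=\pi\sqrt{1-\eta/2}/B$, and on $[0,B]$ define
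$$\phi(b)=-\tfrac18\ln\cos\big(\omega(b-B/2)\big).$$
The cosine is bounded away from zero, so $\phi^{(i)}=O_\eta(B^{-i})$ for $0\le i\le3$. Moreover, $\phi''/8-(\phi')^2=\omega^2/64$.

Fix $\mu\in\{0,2\lambda\}$. In each round, put $z=x+\phi'(b)-\mu$, and choose $y=1$ if $z\ge0$ and $y=0$ otherwise. Then $z\xi=|z|/2$. We also have $\Delta^2\ge1/4-|x|$ and $|x|\le|z|+O_\eta(1/B)$. Taylor's theorem gives
$$\begin{aligned}
(x-\mu)\xi+\phi(b+\Delta)-\phi(b)
&\ge\tfrac12|z|+\phi'x+\tfrac12\phi''\big(\tfrac14-|x|\big)-O_\eta(B^{-3})\\
&\ge|z|\big(\tfrac12-O_\eta(B^{-1})\big)+\tfrac{\omega^2}{64}-O_\eta(B^{-3})\\
&\ge\lambda
\end{aligned}$$
for large $B$.

Hence the gain is at least $\sum_t(\lambda+\mu\xi_t)-c_\eta$, where $c_\eta$ is the oscillation of $\phi$, which does not depend on $B$. Each summand equals $\lambda$ if $\mu=0$, and $2\lambda y_t$ if $\mu=2\lambda$.

It remains to check that the $n$-th one occurs. Until it does, (10) bounds the gain over $\ell$ rounds above by $n-\ell/4+B/2$. The gain is at least $-c_\eta$, so $\ell$ is bounded. ∎

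*Proof of Theorem 3(ii).* Fix a small $\eta>0$, and let $\epsilon$ be small. Lemma 3 with $\lambda=\epsilon$, together with (11), gives
$$V\le B(\epsilon)+O(\ln(1/\epsilon))\quad\text{for every }k.$$

Conversely, let
$$B=\frac{\pi}{8\sqrt\epsilon}\sqrt{\frac{1-\eta}{1+\eta}},$$
so that $\lambda=(1+\eta)\epsilon$ in Lemma 4. A rule of cost at most $B$ has backlog at most $B$, by (2). Lemma 4 with $n=k$ then gives a play on which (11), at $\tau=0$, is at least $\eta\epsilon k-c_\eta$. This exceeds $B$ for large $k$, a contradiction. So $V\ge B$ for large $k$.

Letting $\epsilon\to0$ and then $\eta\to0$ gives $\sup_kV\sim\pi/(8\sqrt\epsilon)$. Now apply (9). ∎

*Proof of Theorem 3(i).* Now $\epsilon=0$. Suppose the target cost is $R$. The backlog is then at most $R$, by (2). By (11), it is also at most $2(R-U)$ whenever a further gain of $U$ can be forced. Both bounds below follow this profile.

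Fix a small $\eta>0$ and a large integer $m$, and let $R\to\infty$. Put
$$B_i=R\min\{1,\,2(1-i/m)\},\quad 0\le i<m,\qquad\qquad\Lambda=\frac{64}{3\pi^2}.$$
Since $\int_0^1\min\{1,2(1-u)\}^2\,du=2/3$, we have
$$\sum_{i<m}\frac{R}{m}\cdot\frac{32B_i^2}{\pi^2}=\Lambda R^3\,(1+O(1/m)).\tag{12}$$
We show that $V\sim(k/\Lambda)^{1/3}$. By (9), this gives $\rho(k)\sim4(k/\Lambda)^{1/3}=(3\pi^2k)^{1/3}$.

*Lower bound.* Let
$$\lambda_i=\frac{(1-\eta)\pi^2}{64B_i^2},\qquad n_i=\Big\lceil\frac{R/m+c_\eta+1}{2\lambda_i}\Big\rceil,\qquad K_i=\sum_{j<i}n_j .$$
Suppose that $k\ge K_m$ and that some rule has cost at most $R$. We prove two statements by induction on $i$.

- (a) For $i<m$, every history with at least $K_i$ ones remaining has backlog at most $B_i$.
- (b) For $1\le i\le m$, every history with at least $K_i$ ones remaining has a completion with gain greater than $iR/m$.

For $i=0$, statement (a) is (2). Assume the statements for some $i<m$, and take a history with $K_i+n$ ones remaining, where $n\ge n_i$. By (a) and Lemma 4, we can gain more than $R/m$ while using $n$ ones. If $i\ge1$, we then complete the play using (b). This proves (b) for $i+1$.

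By (11), the backlog $b$ at such a history satisfies $b/2+(i+1)R/m\le R$. Together with (2), this proves (a) for $i+1$ when $i+1<m$.

Finally, (b) for $i=m$, applied to the empty history, contradicts the cost being at most $R$. So $V\ge R$ whenever $k\ge K_m$. By (12),
$$K_m=\frac{\Lambda R^3}{1-\eta}\,(1+O(1/m)+o(1)).$$
Letting $\eta\to0$ and $m\to\infty$ gives $\liminf_k V/(k/\Lambda)^{1/3}\ge1$.

*Upper bound.* Now let
$$\lambda_i=\frac{\pi^2}{64(1-\eta)^2B_i^2},\qquad n_i=\Big\lfloor\frac{R}{2m\lambda_i}\Big\rfloor .$$
The widths of Lemma 3 are $B(\lambda_i)=B_i+O(\ln R)$. By (12), we can choose
$$R=(k/\Lambda)^{1/3}\,(1+O(\eta)+O(1/m)+o(1))$$
so that $\sum_in_i\ge k$.

Divide the play into phases, each ending with a one. The *final phase* contains the last $n=\lceil R^{3/2}\rceil$ ones. It is preceded by phase 0 with $n_0$ ones, which is preceded by phase 1 with $n_1$ ones, and so on. The earliest phases are shortened or omitted so that the total is $k$.

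In phase $i$, use Lemma 3 with $\lambda_i$. The widths are nondecreasing in time, so the backlog starts each phase inside its interval. The gain over any run of consecutive rounds in phase $i$ is at most $R/m+O(\ln R)$.

The final phase removes the term $b_T/2$ from (11), by slowly lowering the upper end of the interval. Let $h=R^{3/4}$, and define
$$G(z)=\begin{cases}0,&z\le0,\\ z^2/(4h),&0\le z\le h,\\ z/2-h/4,&z\ge h,\end{cases}\qquad\Phi_\beta(b)=G(h-b)+G(b-\beta).$$
The parameter $\beta$ starts at $B(\lambda_0)$. After each one it decreases by $\delta=(B(\lambda_0)-h)/n=O(R^{-1/2})$, so it ends at $h$.

Choose $a=1/2+\Phi_\beta'(b)$. This function of $b$ is nondecreasing and $1/(2h)$-Lipschitz. It vanishes at $b=0$ and equals 1 for $b\ge\beta+h$. The choice is therefore feasible, and the backlog stays at most $B(\lambda_0)+h=R+O(h)$.

Consider a round in which $(b,\beta)$ moves to $(b',\beta')$. Since $x=-\Phi_\beta'(b)$,
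$$x\xi+\Phi_\beta(b')-\Phi_\beta(b)\le-x^2+\frac1{4h}.$$
The two summands of $\Phi'_\beta$ have disjoint supports, so $G'(b-\beta)\le|x|$. By convexity of $G$,
$$\Phi_{\beta'}(b')-\Phi_\beta(b')\le\delta\,G'(b'-\beta+\delta)\le\delta\,(|x|+1/h).$$
Adding these two bounds gives
$$x\xi+\Phi_{\beta'}(b')-\Phi_\beta(b)\le\frac{\delta^2}4+\frac2h=O(R^{-3/4}).\tag{13}$$

For $\sigma$ in the final phase or at its start, let $S_\sigma=\sum_{t>\sigma}\big(y_t(1-a_t)-\frac14\big)$, and let $\beta_\sigma$ be the value of $\beta$ at that time. We claim that
$$S_\sigma\le\Phi_{\beta_\sigma}(b_\sigma)-\tfrac12b_\sigma+O(h).\tag{14}$$
If $T-\sigma\ge4n+4R$, then $S_\sigma\le-R\le-b_\sigma/2$, and (14) holds. Otherwise the errors in (13) add up to $O(h)$. Then (14) follows from (10) and the inequality $\Phi_h(b_T)\ge b_T/2-h$.

We can now bound every term of (1). Suppose first that $\tau$ lies in the final phase. Since $\Phi_\beta(b)\le b/2+h/4$, (14) gives
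$$b_\tau+S_\tau\le R+O(h).$$
Suppose next that $\tau$ lies in phase $i$, and let $\sigma$ be the start of the final phase. Then $b_\sigma\le\beta_\sigma$, so $\Phi_{\beta_\sigma}(b_\sigma)\le h/4$. By (10) and (14), the $\tau$-th term is
$$\begin{aligned}
\tfrac12b_\tau+\sum_{\tau<t\le\sigma}x_t\xi_t+\big(\tfrac12b_\sigma+S_\sigma\big)
&\le\tfrac12B_i+\frac{(i+1)R}m+o(R)\\
&\le R+\frac Rm+o(R).
\end{aligned}$$
So $V\le R(1+1/m+o(1))$. Letting $\eta\to0$ and $m\to\infty$ gives $\limsup_k V/(k/\Lambda)^{1/3}\le1$. ∎

## VI. Conclusion

We asked how much wire capacity the two-relay network needs for one-block delayed feedback to remain nearly as good as a genie. For sufficiently long packets, the excess delay is bounded when $r_1>\max_{p\le r_2}p(1-p)$ and is linear in the message size when the inequality is strictly reversed. When the faster wire has full rate, the threshold is one quarter, and the excess there is asymptotic to $(3\pi^2k)^{1/3}$.

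Two cases are not settled here. On the threshold curve with $r_2<1$, we have only the upper bound $O(\sqrt k)$. For short packets, our lower bounds remain valid, but we have not shown that they can be attained.
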